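# Linear-Time Learning of Structured Classes of Regular Functions from Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Jardine, Chandlee, Eyraud and Heinz showed that the subsequential functions sharing a given one-way finite-state structure can be identified efficiently from positive examples. We extend this result to deterministic two-way transducers, which can copy and reorder their input, and we no longer require the structure to be given. For every fixed input alphabet and every fixed bound on the number of states, our algorithm identifies all functions computed by such transducers, partial ones included, in linear time and from linear data. The constants are computable but very large. The algorithm returns a canonical two-way transducer, which may have more states than the target. Under the Exponential Time Hypothesis, a learner that must keep the target's structure cannot achieve any fixed polynomial time bound for all two-way structures.

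**Keywords:** two-way transducers, periodicity, identification in linear time and data

## 1. Introduction

OSTIA [Oncina et al., 1993] identifies total subsequential functions in cubic time. Jardine et al. [2014] showed how much is gained when the states and transitions of the target are known. For each fixed structure, their algorithm SOSFIA identifies the target exactly, even if it is partial, from a sample of linear size. Its running time is $O(nm)$, where $n$ is the size of the sample and $m$ is the length of its longest output.

This paper strengthens their theorem in three ways, still treating the input alphabet and the number of states as constants. First, the targets may be *regular* functions, that is, functions computed by deterministic two-way transducers. These include total reduplication, reversal and all rational functions. Second, the learner is told only a bound on the number of states, and for total functions it needs no bound. Third, the running time is $O(n)$, and the hypothesis is always consistent with the sample.

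The difficulty lies in deciding where to cut the output strings. In the one-way case longest common prefixes give the cuts. A two-way machine may return to the same input symbol several times and write far-apart pieces of the output there, so finding its labels amounts to solving string equations. Known results give a learner whose exponent grows with the structure: finite test sets exist [Culik and Karhumäki, 1987], and $k$ unknown labels can be found by exhaustive search in time $n^{O(k)}$. String equations are W[1]-hard in the number of unknowns [Fernau et al., 2013; Bulteau et al., 2021], and we show that this obstacle applies to every learner that returns the target's own structure. Our learner instead finds a bounded number of positions at which periodic patterns in the outputs break off. We prove that these positions suffice to label *another* transducer, with boundedly many states, for the same function.

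The closest learning results for copying functions use richer data. Bojańczyk [2014] learns regular functions from queries that reveal the input position behind each output symbol. Dolatian and Heinz [2019] learn a class of reduplicative functions when the boundary between the copies is marked. Other work treats subclasses of subsequential functions [Chandlee et al., 2015; Burness and McMullin, 2019], rational functions [Boiret et al., 2012], and tree-to-string functions that neither copy nor reorder [Mayer et al., 2017]. Those algorithms, like SOSFIA, depend polynomially on the number of states in their representations. Ours does not, and §8 explains why no learner for two-way transducers can.

§2 fixes notation. §3 defines two-way transducers and studies their loops. §4 derives an equivalent transducer whose labels can be found in a sample. §5 and §6 define the learning criterion and the target classes. §7 gives the algorithm, and §8 proves the learning result and the lower bound. §9 gives linguistic examples, and §10 concludes.

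## 2. Preliminaries

The input and output alphabets are $\Sigma$ and $\Delta$, and $\lambda$ is the empty string. The *positions* of a string $x$ are $0,\dots,|x|$, and $x[i,j)$ is the factor between positions $i$ and $j$. We write $\mathrm{lcp}$ for the longest common prefix and $z^\omega$ for $zzz\cdots$. The *Parikh vector* of a string counts the occurrences of each letter. A nonempty string is *primitive* if it is not a power of a shorter one. Every nonempty string is a power of a unique primitive string, its *root*.

By the theorem of Fine and Wilf [1965], two infinite sequences with periods $p$ and $p'$ that agree on $p+p'$ consecutive letters are equal. For a primitive $z$ of length $p$ we use two standard facts.

- **(W1)** A factor of $z^\omega$ with a period $p'<p$ is shorter than $p+p'$. Hence a factor of length at least $2p$ has least period $p$.
- **(W2)** If a string of length $p$ occurs at two positions of $z^\omega$, these positions are congruent modulo $p$.

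Time is measured on a random-access machine that compares symbols in constant time. The least period of a string can be computed in linear time [Knuth et al., 1977]. For a linear system with a fixed number of unknowns, a nonnegative integer solution can be found, if there is one, in time polynomial in the bit length of the system [Lenstra, 1983].

Throughout, $N$ bounds the number of states of the target. A quantity is *bounded* if it is at most a computable function of $N$ and $|\Sigma|$. Unless stated otherwise, the constants in $O(\cdot)$ are bounded in this sense.

## 3. Representations of Regular Functions

### 3.1. Delimited Two-Way Transducers

**Definition 1.** A *deterministic two-way transducer* (2DFT) is a tuple $\tau=\langle Q,q_0,q_f,\Sigma,\Delta,\delta\rangle$ with
$$\delta\subseteq Q\times(\Sigma\cup\{\rtimes,\ltimes\})\times\Delta^*\times Q\times\{-1,+1\}$$
and at most one transition for each state and input symbol. Its size $|\tau|$ is $|Q|$ plus the total length of its output labels.

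On input $w$ the machine starts in $q_0$ on the first cell of $\rtimes w\ltimes$. Each *step* applies a transition, writes its label and moves the head. The machine accepts if it moves off the right end in state $q_f$, and the value of its function is then the string written. Otherwise the value is undefined. The delimited subsequential transducers of Jardine et al. are 2DFTs that always move right.

Erasing the labels leaves the *structure* of $\tau$. The structure determines the domain and, for each $w$ in the domain, the sequence $\mathrm{run}(w)$ of transitions used. The labels define a morphism $h$ on such sequences, and $\tau$ computes $t(w)=h(\mathrm{run}(w))$. By determinism, an accepting run makes at most $|Q|$ steps on each cell.

We use three published results, all of which are effective.

- **(T1)** Two-way automata accept only regular languages [Shepherdson, 1959], and the regular languages are those definable in monadic second-order logic (MSO) [Büchi, 1960].
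- **(T2)** Every deterministic MSO string transduction is computed by a 2DFT [Engelfriet and Hoogeboom, 2001]. In such a transduction, MSO formulas define the domain and select, label and order the output positions among a fixed number of copies of the input positions.
- **(T3)** Functions computed by 2DFTs are closed under composition [Chytil and Jákl, 1977].

A step is identified by its cell and its state, and the successor relation on steps is MSO-definable. So are, therefore, the steps of the run and their order.

### 3.2. Short Inputs

The first lemma is a test-set theorem of the kind proved by Culik and Karhumäki [1987]. We include a proof by the familiar encoding of strings as numbers (see, e.g., Seidl et al. [2018]).

**Lemma 2.** From $M$ and $\Sigma$ one can compute $\ell(M)$ such that two 2DFTs with at most $M$ states are equivalent whenever they have the same domain and the same values on $\Sigma^{\le \ell(M)}$.

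**Proof.** Identify $\Delta$ with $\{1,\dots,B-1\}$ and read strings as base-$B$ numerals, lowest digit first. This encoding $\mathrm{val}$ is injective. If $\mathrm{run}(w)=a_1\cdots a_m$, then
$$\mathrm{val}(t(w))=\sum_i \mathrm{val}(h(a_i))\prod_{j<i}B^{|h(a_j)|}.$$
For each $i$, mark the cell of step $i$ with $a_i$, and annotate every cell with the set of transitions applied there before step $i$. By (T1), the annotated tapes are accepted by a deterministic automaton computable from the structure alone. The $i$th summand is a product, over the cells, of numbers that depend only on the annotation of the cell. So $\mathrm{val}\circ t$, extended by zero, is computed by a weighted automaton over $\mathbb Q$ whose number of states depends only on the structure. The same holds for the characteristic function of the domain.

Weighted automata over a field with $d$ and $d'$ states are equivalent if they agree on all strings shorter than $d+d'$ [Eilenberg, 1974]. It remains to take the maximum over the finitely many pairs of structures. ∎

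Suppose the output alphabet of a 2DFT $\varphi$ is split into disjoint sets $P$ and $F$. A *phrase* of $\varphi(w)$ is a maximal factor belonging to $P^*F$.

**Lemma 3.** From $\varphi$, $P$ and $F$ one can compute $D_0$ such that the Parikh vectors of the phrases on inputs of length at most $D_0$ span, over $\mathbb Q$, the Parikh vectors of the phrases on all inputs.

**Proof.** Choose a phrase, and annotate each cell with the letter occurrences written there that belong to it. By (T1), a deterministic automaton with a computable number $d$ of states accepts the annotated tapes. The Parikh vector of the phrase is additive along the accepting path. That path decomposes into a simple accepting path and simple cycles. The vector of each such cycle is the difference of the vectors of two accepting paths shorter than $3d$. Take $D_0=3d$. ∎

### 3.3. Loops

Fix a 2DFT with at most $N$ states. The *behaviour* of $e\in\Sigma^+$ records, for each state and each side on which the machine may enter $e$, the state and side on which it first leaves, if it does. There are at most $(2N+1)^{2N}$ behaviours. We call $e$ *idempotent* if $e$ and $ee$ have the same behaviour.

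A *visit* to an occurrence of $e$ is a maximal stretch of the run inside it. A visit is a *return* if it leaves on the side where it entered, and a *crossing* otherwise. The next lemma is a form of the pumping of idempotent loops in Baschenis et al. [2018]. We also follow them in combining such pumping with the Fine–Wilf theorem.

**Lemma 4.** Let $w=uev$ be accepted, with $e$ idempotent. Write $\mathrm{run}(w)=x_0\cdots x_k$, cutting at the end of each crossing of $e$. Then $k\le N$, and there are sequences $\pi_1,\dots,\pi_k$ such that
$$\mathrm{run}(ue^{n+1}v)=x_0\pi_1^nx_1\cdots\pi_k^nx_k\qquad(n\ge0).$$

**Proof.** Each crossing uses the first cell of $e$, so $k\le N$. When $e$ is replaced by $e^{n+1}$, a return stays in the outermost copy and is unchanged.

Consider a rightward crossing $x$ that exits in state $q$. By idempotence, the corresponding visit to $ee$ is $x\pi$, where $\pi$ starts in $q$ on the first cell of the second copy, stays within $ee$, and exits on the right in $q$. By induction the visit to $e^{n+1}$ is $x\pi^n$. Leftward crossings are symmetric. Every visit exits as before, so the rest of the run is unchanged. ∎

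We call $\pi_i$ the *loop* of the $i$th crossing. A transition or step is *visible* if its label is nonempty. We now show that visible loops occur throughout every run.

By Ramsey's theorem, choose $R$ such that every colouring of the pairs from $R$ points by behaviours has four points whose pairs all have the same colour. Put $K=N(3R+4)$. Divide the visible steps of an accepting run into consecutive groups of $K$, leaving a remainder of fewer than $K$. A *window* is the stretch of the run from the first to the last step of a group.

A triple $(y,y',b)$ of transition sequences is *valid* for a window if some crossing of an idempotent factor ends in the window and the following hold:

1. $y$ lists the visible steps of the window up to the end of that crossing, and $y'$ lists the others;
2. $b$ lists the visible steps of the loop of that crossing;
3. $b$ is nonempty and is a rearrangement of a subsequence of $yy'$.

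**Lemma 5.** Every window has a valid triple. Moreover, a 2DFT of bounded size maps each accepted $w$ to $\gamma_1\cdots\gamma_m\gamma_{m+1}$, where $m$ is the number of windows, $\gamma_j$ is valid for window $j$, and $\gamma_{m+1}=(y,\lambda,\lambda)$ lists the remainder.

**Proof.** Mark the cells on which the window makes a visible step. There are at least $3R+4$ of them. Remove the two delimiter cells and the cells of the first and last steps of the window. At most three intervals remain, and one of them contains $R$ marked cells. Colour each pair $c<c'$ of these by the behaviour of the factor on cells $c,\dots,c'-1$. We obtain adjacent factors $e_1,e_2,e_3$ such that $e_1$, $e_2$, $e_3$, $e_1e_2$, $e_2e_3$ and $e_1e_2e_3$ have the same behaviour. In particular $e_2$ is idempotent, and its first cell is marked.

Take a visible step of the window in $e_2$, and let $V$ be the visit to $e_1e_2e_3$ containing it. The window begins and ends outside this factor, so it contains $V$. By symmetry, assume that $V$ enters on the left. If $V$ were a return it would stay in $e_1$, which has the same behaviour. So $V$ is a crossing, with some exit state $q$.

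Let $x_{ij}$ be the computation on $e_ie_j$ that starts in $q$ on the first cell of $e_j$ and ends on leaving $e_ie_j$. It alternates between visits to $e_j$ and to $e_i$. The entry states and sides of these visits depend only on the common behaviour, so they are the same for all $i,j$. Since $x_{12}$ exits on the right in $q$, every $x_{ij}$ does. Thus $V$ is a crossing of $e_1$ followed by $x_{12}x_{23}$.

The last visit in $x_{12}$ is a crossing of $e_2$, and its loop is $x_{22}$. The visits of $x_{22}$ to its second factor are the visits of $x_{12}$ to $e_2$. Its visits to its first factor are the visits of $x_{23}$ to $e_2$. Hence $x_{22}$ is a rearrangement of the steps that $V$ makes in $e_2$, and one of these is visible. This gives a valid triple.

For the second claim, windows are MSO-definable by counting visible steps modulo $K$. For a given exit state and side, the condition that $e$ is idempotent and its loop has visible part $b$ is regular: a two-way automaton can simulate the machine on $ee$ by remembering which copy it is in. So the validity of each of the boundedly many triples is MSO-definable. Label the first step of each window with its least valid triple in some fixed order, list these steps in run order, and append the remainder. This is an MSO transduction, so (T2) applies. It depends only on the structure and the set of visible transitions, for which there are boundedly many choices. ∎

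## 4. Deriving a Transducer with Observable Labels

### 4.1. Landmarks

By Lemma 4, pumping an idempotent factor produces outputs of the form
$$X_n=\alpha_0\beta_1^n\alpha_1\cdots\beta_k^n\alpha_k,\qquad k\le N,\quad \beta_i\ne\lambda,\tag{1}$$
once the loops with empty output are dropped.

**Definition 6.** The *anchor* of $\beta_i$ in (1) is the position $a_i=|\alpha_0\cdots\alpha_{i-1}|$ of $X_0$. Let $\zeta_i$ be the two-sided infinite repetition of $\beta_i$ in which one copy starts at $a_i$. The *span* of $\beta_i$ is $(l,r,p)$, where $p$ is the least period of $\zeta_i$, and $[l,r]$ is the largest interval of positions of $X_0$ that contains $a_i$ and satisfies $X_0[l,r)=\zeta_i[l,r)$.

The lengths of the $\beta_i$ may differ by arbitrary factors. Even so, boundedly many of the $X_n$ reveal the spans.

**Lemma 7.** There is a procedure `recover` that takes any strings $X_0,\dots,X_{22N}$, runs in time linear in their total length, and returns boundedly many triples $(l,r,p)$ with $0\le l\le r\le|X_0|$ and $p\ge1$. If the strings satisfy (1), the triples include the span of every $\beta_i$.

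**Proof.** *Normalization.* Apply the following two moves for as long as possible.

- If $\alpha_{i-1}=\alpha c$ and $\beta_i=\beta c$ for a letter $c$, replace $\alpha_{i-1},\beta_i,\alpha_i$ by $\alpha,c\beta,c\alpha_i$.
- If $\alpha_i=\lambda$ and $\beta_i,\beta_{i+1}$ have the same root, merge them into $\beta_i\beta_{i+1}$.

Both moves preserve all the $X_n$ and the set of spans, and both decrease $k+\sum a_i$. At the end we have:

(i) each $\alpha_{i-1}$ is empty or ends in a different letter from $\beta_i$;

(ii) $\alpha_i\beta_{i+1}^\omega\ne\beta_i^\omega$ for $1\le i<k$.

To see (ii), suppose equality holds. This sequence is purely periodic and has a suffix with period $|\beta_{i+1}|$, so it has that period throughout. A nonempty $\alpha_i$ would then end in the same letter as $\beta_{i+1}$, contrary to (i). So $\alpha_i=\lambda$ and the second move applies.

*Controlling the overshoot.* Let $k\ge1$, let $z$ be the root of $\beta_1$, and put
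$$p=|z|,\qquad Y_n=\alpha_1\beta_2^n\cdots\beta_k^n\alpha_k,\qquad \nu_n=|\mathrm{lcp}(Y_n,z^\omega)|.$$
We claim that there is a $\nu$ such that, for every $n>N$, at least one $m\in\{n,n+1\}$ satisfies
$$\nu\le\nu_m<\nu+3Np.\tag{2}$$

If $k=1$, or if $\alpha_1$ is not a prefix of $z^\omega$, then $\nu_n$ is constant. Assume neither is the case. If $|\beta_2|\ge p$, then by (ii) and Fine–Wilf, $\alpha_1\beta_2^2$ is not a prefix of $z^\omega$, so $\nu_n$ is constant for $n\ge2$.

Suppose finally that $|\beta_2|<p$. Take $\nu=|\alpha_1|$, so that the lower bound in (2) always holds. Let $\eta$ be the first of $\beta_2,\alpha_2,\dots,\beta_k,\alpha_k$ with length at least $p$. Let $G_n$ be the part of $Y_n$ between $\alpha_1$ and the start of $\eta$, or everything after $\alpha_1$ if there is no such $\eta$.

By (W1), $\mathrm{lcp}(Y_n,z^\omega)$ contains fewer than $2p$ letters of each $\beta_i^n$ in $G_n$. It also contains fewer than $p$ letters of each $\alpha_i$ in $G_n$, and so fewer than $3(N-1)p$ letters of $G_n$ in all. Consequently, if (2) fails for $n$, then $\eta$ exists and the common prefix covers $G_n$ and the first $p$ letters of $\eta$.

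Suppose (2) fails for both $n$ and $n+1$. Each $\beta_i^{n+1}$ in $G_{n+1}$ is then a factor of $z^\omega$, so (W1) gives $|\beta_i|<p/n<p/N$. Hence $0<|G_{n+1}|-|G_n|<p$. But the first $p$ letters of $\eta$ occur in $z^\omega$ at both $|\alpha_1G_n|$ and $|\alpha_1G_{n+1}|$. This contradicts (W2) and proves the claim.

*Finding $\alpha_0$ and $\beta_1$.* For $i=1,2,3$ choose $m_i\in\{7Ni,7Ni+1\}$ satisfying (2). Then $m_3\le22N$ and $m_{i+1}-m_i\ge6N$. Put
$$\rho_i=|\mathrm{lcp}(X_{m_i},\alpha_0z^\omega)|=|\alpha_0|+m_i|\beta_1|+\nu_{m_i}.$$
By (2), $\rho_{i+1}-\rho_i>3Np$. Given $m_1,m_2,m_3$, we can therefore compute the following in linear time.

1. For $i=1,2$, we have $\rho_i=|\mathrm{lcp}(X_{m_i},X_{m_{i+1}})|$.
2. By (W1), $p$ is the least period of $X_{m_2}[\rho_1,\rho_2)$.
3. By (i), $|\alpha_0|$ is the least $a$ such that $X_{m_2}[a,\rho_2)$ has period $p$.
4. The integer $|\beta_1|/p$ is the one nearest to $(\rho_2-\rho_1)/((m_2-m_1)p)$, because by (2) the error is less than $1/2$.

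The strings $\alpha_0$ and $\beta_1$ can now be read from $X_{m_2}$. Removing $\alpha_0\beta_1^n$ from each $X_n$ leaves $Y_n$, whose expression again satisfies (i) and (ii). When $k=0$ we simply have $\alpha_0=X_0$.

The procedure tries every $k\le N$ and, at each of the $k$ levels, all eight choices of $(m_1,m_2,m_3)$. It abandons a branch if an operation is undefined or yields an empty $\beta_i$. It returns the spans of all completed expressions. There are boundedly many branches, each takes linear time, and one of them yields the normalized expression. ∎

**Definition 8.** Let $w\in\mathrm{dom}(t)$. For every factorization $w=uev$ with $e\neq\lambda$ such that $X_n=t(ue^{n+1}v)$ is defined for $0\le n\le22N$, run `recover`. The *landmarks* of $w$ are $0$, $|t(w)|$, and all returned values of $l$ and $r$. The *candidate periods* of $w$ are all returned values of $p$.

Landmarks and candidate periods depend only on the values of $t$ on inputs of length at most $(22N+1)|w|$.

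### 4.2. Cutting at Landmarks

Some boundaries leave no trace in the data. If one pass writes $a^i$ per input symbol and a second pass writes $a^j$, only $i+j$ can be observed. The next theorem shows that, after a change of structure, such exponents are the only unknowns left. It plays the part that onwardness plays for SOSFIA.

**Theorem 9.** There is a bounded $M$ with the following property. Let $t$ be computed by a 2DFT with at most $N$ states. Then $t=g\circ\varphi$ for a morphism $g$ and a 2DFT $\varphi$ of size at most $M$. The output alphabet $P\sqcup F$ of $\varphi$ has at most $M$ letters, each occurring in some output, and every $\varphi(w)$ is a concatenation of phrases. Moreover:

(a) $g$ maps each phrase of $\varphi(w)$ to a factor of $t(w)$ between two landmarks of $w$.

(b) Each $a\in P$ has an associated primitive string $z_a$ and integer $\mu_a\ge0$ with $g(a)=z_a^{\mu_a}$.

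(c) If $vf$ is a phrase of $\varphi(w)$ with $v\in P^+$ and $f\in F$, then all letters $a$ of $v$ have the same $z_a=z$. This $z$ is a prefix of $g(vf)$, its length is a candidate period of $w$, and $|g(f)|<|z|$.

**Proof.** Fix an accepted $w$, and let $\gamma_j=(y_j,y'_j,b_j)$, $1\le j\le m+1$, be given by Lemma 5. Put $s_{-1}=s_0=0$ and $s_j=s_{j-1}+|h(y_jy'_j)|$, so that
$$s_0<s_1<\dots<s_m\le s_{m+1}=|t(w)|.$$
Call $[s_{j-1},s_j]$ *block* $j$. For $j\le m$, Lemma 4 gives an expression (1) with $X_0=t(w)$ in which one of the repeated strings is $h(b_j)$, with anchor $s_{j-1}+|h(y_j)|$. Let $\zeta_j$ be its repetition and $(l_j,r_j,p_j)$ its span. By Lemma 7, $l_j$ and $r_j$ are landmarks and $p_j$ is a candidate period. Validity gives
$$p_j\le|h(b_j)|\le s_j-s_{j-1}.\tag{3}$$

*Cuts and names.* The *cuts* are the positions $0$ and $|t(w)|$, every $l_j$ with $l_j>s_{j-2}$, and every $r_j$ with $r_j<s_{j+1}$. Given $h$, the triples $\gamma_{j-1},\gamma_j,\gamma_{j+1}$ determine which cuts window $j$ contributes and where they lie relative to block $j$. Only windows $i-1$, $i$ and $i+1$ can contribute a cut to block $i$. So all cuts in block $i$ are determined by its *context* $\gamma_{i-2}\cdots\gamma_{i+2}$, padded with a special symbol where indices are out of range.

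The cuts and the positions $s_i$ together divide $t(w)$ into nonempty *atoms*, at most seven per block. The *name* of an atom is the context of its block together with its index in the block. There are boundedly many names. Given $h$, a name determines the string of the atom and whether each of its ends is a cut.

A *segment* is an interval $[c,c']$ between consecutive cuts. It is *long* if it has at least three atoms. The *middle* atoms of a long segment are all but its first and last, and they are whole blocks $j\le m$.

*Long segments are periodic.* Let block $j$ be a middle atom of $[c,c']$. Its anchor lies strictly between $c$ and $c'$. We must have
$$l_j\le\max(c,s_{j-2})\quad\text{and}\quad r_j\ge\min(c',s_{j+1}),$$
since otherwise there would be a cut strictly between $c$ and $c'$. So $t(w)$ agrees with $\zeta_j$ on this atom and on both neighbouring atoms.

If blocks $j$ and $j+1$ are both middle atoms, then by (3) the sequences $\zeta_j$ and $\zeta_{j+1}$ agree on $p_j+p_{j+1}$ consecutive letters, and so are equal. Hence all middle atoms have the same sequence $\zeta$, with least period $p$, and the whole segment agrees with $\zeta$. By (3) the segment has length at least $p$. Its string is therefore $z^\mu z'$, where $z=t(w)[c,c+p)$ is primitive and $z'$ is a proper prefix of $z$.

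*Distributing the exponent.* Give each atom $[x,x']$ of this segment an exponent, namely the number of positions $c+ip$, $i\ge1$, in $(x,x']$. These exponents sum to $\mu$.

Let $\theta_1,\theta_2$ be the names of the first two atoms. They determine $p$ and $z$, because the second atom is a middle atom and has length at least $p$. Let $\theta$ be the name of an atom $[x,x']$ of the segment. If this is the first atom, then $x=c$. Otherwise $\theta$ contains the triple of a middle atom, either its own or, for the last atom, the preceding one. That triple determines $\zeta[x,x+p)$, and by (W2) this string and $z$ determine $x-c$ modulo $p$. In all cases, $(\theta_1,\theta_2,\theta)$ determines the exponent of the atom, independently of $w$. For the last atom it also determines $z'$.

*The transducer.* We let $\varphi$ write one phrase for each segment.

- For a segment that is not long, it writes a single letter of $F$, the tuple of its names. The morphism $g$ maps this letter to the string of the segment.
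- For a long segment, it writes a letter $(\theta_1,\theta_2,\theta)\in P$ for each atom, and $g$ maps this letter to $z$ raised to the atom's exponent. It then writes a marked copy of the last such letter, which belongs to $F$ and is mapped to $z'$.

By the previous paragraph, $g$ is well defined. We have $t=g\circ\varphi$, and (a)–(c) hold. Letters that are never written are discarded.

Finally, $\varphi$ is a composition of three machines. The first is that of Lemma 5. The second is a one-way machine that stores contexts and writes the names of the atoms. The third is a one-way machine that stores $\theta_1,\theta_2$ and writes the phrases. The transitions of the last two depend on $h$, but their sizes and alphabets are bounded. Applying (T3) to all of the finitely many triples of machines within these bounds gives $M$. ∎

## 5. Learning Paradigm

We use identification in the limit [Gold, 1967] with bounds on time and data [de la Higuera, 1997]. A *sample* of $t$ is a finite set $S$ of pairs $(w,t(w))$, and $|S|$ is the total length of its strings. It contains no negative examples and no alignments.

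**Definition 10.** A sample $CS$ of $t$ is a *strong characteristic sample* for an algorithm if the algorithm returns one and the same transducer on all samples $S\supseteq CS$ of $t$, and this transducer computes exactly $t$, including its domain.

**Definition 11.** An algorithm *strongly identifies* the functions of a class of transducers *in linear time and data* if it runs in time $O(|S|+1)$ on every sample, and the function of each $\tau$ in the class has a strong characteristic sample of size $O(|\tau|)$.

The returned transducer depends only on $t$, so it is a canonical representation. With these as the representations, this is the strong criterion used by Jardine et al. We do not require the canonical transducer to have the structure of $\tau$. Theorem 18 gives the reason.

## 6. Target Classes

**Definition 12.** For a fixed $\Sigma$, $\mathcal T_N$ is the class of functions computed by 2DFTs with at most $N$ states. An *output-empty* 2DFT $\tau_\square$ is a structure with a blank on every transition, and a *filling* replaces the blanks by strings. The class of functions computed by the fillings of $\tau_\square$ is $\mathcal T_{\tau_\square}$.

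If $\tau_\square$ has at most $N$ states, then $\mathcal T_{\tau_\square}\subseteq\mathcal T_N$. So every class treated by Jardine et al. lies in some $\mathcal T_N$. The same is true of the class defined by a fixed unambiguous one-way structure, or by a fixed copyless streaming string transducer structure [Alur and Černý, 2010]. To see this, regard each blank as a new letter, convert the machine to a 2DFT, and substitute the labels back. The lengths of the labels are unrestricted, and $\Delta$ need not be known.

## 7. The Inference Algorithm

Take $M\ge N$ from Theorem 9. Let $\Phi$ be the finite set of 2DFTs of size at most $M$ with output alphabet $\{1,\dots,M\}$, up to renaming of states. Let $D_0$ be the largest bound that Lemma 3 gives for a member of $\Phi$ and a splitting of its alphabet. Put
$$H=M^2(D_0+2),\qquad D=\max\{(22N+1)D_0,\ \ell(M),\ 3N\}.$$
Then $H$ bounds $|\varphi(w)|$ for $\varphi\in\Phi$ and $|w|\le D_0$.

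The algorithm collects a set $C$ of possible labels and tries them on the members of $\Phi$. We write $g\circ\varphi$ also for the 2DFT obtained by applying $g$ to the labels of $\varphi$.

**Algorithm 1**

*Data:* a sample $S$ and a bound $N$. *Result:* a 2DFT consistent with $S$.

1. Let $S_D$ consist of the pairs whose inputs have length at most $D$, sorted by input. Let $L$ be the greatest output length in $S_D$, or $0$ if $S_D$ is empty. Set $C=\{\lambda\}$ and $Z=I=\emptyset$.
2. For each $(w,x)\in S_D$ with $|w|\le D_0$, compute the landmarks and candidate periods of $w$, using $S_D$ in place of $t$. For all landmarks $c\le c'$:
   - add $x[c,c')$ to $C$;
   - for each candidate period $p\le c'-c$, put $\mu=\lfloor(c'-c)/p\rfloor$, and add $x[c,c+p)$ to $Z$, $\mu$ to $I$, and $x[c+\mu p,c')$ to $C$.
3. For each matrix $A$ with at most $M$ rows and columns and entries in $\{0,\dots,H\}$, and each vector $\mathbf b$ with entries in $I$, compute one nonnegative integer solution of $A\mathbf x=\mathbf b$, if there is one. For each coordinate $\mu$ of that solution and each $z\in Z$ with $\mu|z|\le L$, add $z^\mu$ to $C$.
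4. Go through all $\varphi\in\Phi$ and all $g:\{1,\dots,M\}\to C$. Return the first $g\circ\varphi$ that is consistent with $S$ and accepts no input of length at most $D$ that is absent from $S$.
5. If there is none, return the prefix-tree transducer of $S$, which writes each output on reading $\ltimes$.

All enumerations follow a fixed order, and $C$ is ordered by insertion. The list of hypotheses in step 4 therefore depends only on $S_D$.

## 8. The Theoretical Learning Result

**Lemma 13 (Characteristic Sample).** For $t\in\mathcal T_N$, the set
$$CS=\{(w,t(w)) : w\in\mathrm{dom}(t),\ |w|\le D\}$$
is a strong characteristic sample for Algorithm 1.

**Proof.** Let $S\supseteq CS$ be a sample of $t$. Then $S_D=CS$, so the list of hypotheses depends only on $t$. By Lemma 2, a hypothesis passes the test in step 4 if and only if it computes $t$. It suffices to show that one of them does.

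Take $\varphi$ and $g$ from Theorem 9, with the letters renamed so that $\varphi\in\Phi$. Call a phrase *observed* if it occurs in $\varphi(w)$ for some $|w|\le D_0$. By Lemma 3, the Parikh vectors of the observed phrases span those of all phrases. In particular, every letter of $P\sqcup F$ occurs in an observed phrase.

Since $D\ge(22N+1)D_0$, step 2 computes exactly the landmarks and candidate periods of Definition 8. Let $vf$ be an observed phrase. If $v=\lambda$, then $g(f)\in C$ by (a). Otherwise (a)–(c) show that step 2 puts $g(f)$ in $C$, the common string $z_a$ in $Z$, and the number $\sum_a|v|_a\mu_a$ in $I$, where $|v|_a$ counts the occurrences of $a$ in $v$. Thus $g(F)\subseteq C$, which finishes the proof if $P$ is empty.

Otherwise, let the rows of $A$ be a maximal linearly independent family among the Parikh vectors of these strings $v$. Put $\mathbf b=A(\mu_a)_{a\in P}$. The system $A\mathbf x=\mathbf b$ is considered in step 3 and has a nonnegative integer solution, so step 3 finds one, say $(\mu'_a)$. Define $g'(a)=z_a^{\mu'_a}$ for $a\in P$ and $g'(f)=g(f)$ for $f\in F$, and let $g'$ erase unused letters.

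For every phrase $vf$, observed or not, the Parikh vector of $v$ lies in the row space of $A$. Hence
$$\sum_a|v|_a\mu'_a=\sum_a|v|_a\mu_a.$$
All letters of $v$ have the same $z_a$, so $g'(vf)=g(vf)$. It follows that $g'\circ\varphi=t$.

Each $a\in P$ occurs in an observed phrase, so $g'(a)$ is a factor of an output in $S_D$. Its length is at most $L$, and step 3 adds it to $C$. Therefore $g'\circ\varphi$ is on the list. ∎

**Lemma 14 (Time Complexity).** On every sample $S$, Algorithm 1 returns a 2DFT consistent with $S$ in time $O(|S|+1)$.

**Proof.** Step 1 scans $S$ and sorts boundedly many pairs. Step 2 makes boundedly many calls to `recover`, each of which takes time $O(L+1)$ and returns boundedly many triples. Step 3 solves boundedly many systems of bounded dimension whose right-hand sides are at most $L$. Each takes time polynomial in $\log(L+2)$, which is $O(L+1)$. So $C$ consists of boundedly many strings of length at most $L$, and step 4 has boundedly many hypotheses.

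To check a hypothesis on $(w,x)$, run it for at most $M(|w|+2)$ steps, comparing its output with $x$ and stopping at the first discrepancy. This takes time $O(|w|+|x|+1)$. The test on absent inputs takes bounded time, and the prefix tree is built in linear time. Consistency is immediate from steps 4 and 5. ∎

**Lemma 15 (Data Complexity).** If $\tau$ has at most $N$ states and computes $t$, then $CS$ and the transducer returned on it both have size $O(|\tau|)$.

**Proof.** There are boundedly many inputs of length at most $D$, and their outputs have length at most $N(D+2)|\tau|$. The returned transducer has size at most $M+ML$. ∎

**Theorem 16.** For every fixed $\Sigma$ and $N$, Algorithm 1 strongly identifies $\mathcal T_N$ from positive examples in linear time and data. It identifies the function of $\tau$ by a 2DFT with boundedly many states and size $O(|\tau|)$. In particular, for every output-empty two-way transducer $\tau_\square$, the class $\mathcal T_{\tau_\square}$ is strongly identifiable in linear time and data.

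**Proof.** Combine Lemmas 13, 14 and 15. ∎

When a trimmed one-way structure is supplied, the same data also give its onward filling, which is the representation Jardine et al. aim for. Here onward means that the outputs of the paths from any noninitial state to $q_f$ have no common nonempty prefix. This is witnessed by one path with empty output, or by two whose outputs begin with different letters. Deleting cycles before and after the first visible step makes these paths shorter than $2N$. So for $|v|\le N$, the string written on $\rtimes v$ is the lcp of the outputs in $CS$ whose inputs extend $v$. Each label is a left quotient of two such strings, or of one such string and $t(v)$. This is SOSFIA's computation, and on $S_D$ it takes linear time.

For total functions the bound $N$ can be dropped.

**Corollary 17.** For each $\Sigma$ there is one algorithm, given no information about the target, that strongly identifies every total regular function. If the target is computed by a 2DFT $\tau$ with $N$ states, the algorithm uses time $O(|S|+1)$ and data $O(|\tau|)$, with constants depending on $N$ and $|\Sigma|$.

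**Proof.** Take $M$ and $D$ nondecreasing in $N$. For $N'=1,2,\dots$, proceed as follows. If $S$ lacks an input of length at most $D(N')$, return the prefix tree. Otherwise run steps 1–4 with bound $N'$, and continue if they return nothing. By Lemma 13 this stops by stage $N$, which gives the time bound.

Suppose $S$ contains $CS$ for the bound $N$. Up to stage $N$, the lists of hypotheses then depend only on $t$. Each hypothesis has at most $M(N)$ states. Since $t$ is total, Lemma 2 shows that a hypothesis passes if and only if it computes $t$. So the same correct transducer is always returned. ∎

Two features of Theorem 16 cannot be removed. The first is that the constants are superpolynomial in $N$. A 2DFT with $O(p_1+\dots+p_j)$ states can check that $|w|$ is a positive multiple of each of the first $j$ primes $p_1,\dots,p_j$. Of two different constant functions with this domain, at least one needs a nonempty characteristic sample, and that sample has size at least $p_1\cdots p_j$.

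The second is the change of structure. The following reduction adapts the encodings of cliques by string equations in Fernau et al. [2013] and Bulteau et al. [2021].

**Theorem 18.** Assume the Exponential Time Hypothesis, and let $|\Delta|\ge3$. For every $c\ge1$ there is an output-empty 2DFT $\tau_\square$, over some finite input alphabet, such that no algorithm returning fillings of $\tau_\square$ identifies $\mathcal T_{\tau_\square}$ in time $O(|S|^c)$, whatever the size of its characteristic samples.

**Proof.** The hypothesis implies that, for some $\varepsilon>0$, 3-colourability on $v$ vertices has no $O(2^{\varepsilon v})$ algorithm [Impagliazzo et al., 2001]. Splitting the vertices into $k$ groups reduces it to $k$-Clique on at most $k3^{\lceil v/k\rceil}$ vertices. So we can fix $k$ such that $k$-Clique on $n$ vertices has no $O(n^{3c})$ algorithm.

Given a graph on $\{1,\dots,n\}$, let $U$ be the concatenation of the strings $\#a^u\flat a^v\#$ over its edges $\{u,v\}$, $u<v$. Consider the equations
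$$\lambda=\lambda,\qquad s=\#,\qquad s'=\flat,\qquad x_iy_i=a^n\quad(1\le i\le k),$$
$$l_{ij}\,s\,x_i\,s'x_j\,s\,r_{ij}=U\quad(1\le i<j\le k).$$
They are solvable exactly when there are strings $x_i=a^{v_i}$ such that $v_1<\dots<v_k$ is a clique. Their set $\mathcal W$ of left-hand sides depends only on $k$.

Let $\Sigma$ consist of the variables and the symbols $0,1,2,3,4$. Take two copies $\mathcal A_1,\mathcal A_2$ of the minimal partial automaton for $\{W^{\mathrm{rev}}0:W\in\mathcal W\}$. Each has one accepting state. The structure $\tau_\square$ works as follows.

- After $\rtimes$, the symbol $i\in\{1,2\}$ leads to the start of $\mathcal A_i$, which runs rightward.
- From the accepting state of $\mathcal A_1$ on $3$, and from that of $\mathcal A_2$ on $4$, it moves to a state that accepts on $\ltimes$.
- From the accepting state of $\mathcal A_1$ on $4$, it turns left into a state $q$. This state loops leftward on $0$ and on each variable, and on $1$ it turns right into the start of $\mathcal A_2$.

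The domain consists of the strings $1W^{\mathrm{rev}}03$, $2W^{\mathrm{rev}}04$ and $1W^{\mathrm{rev}}04$ for $W\in\mathcal W$. Let $T$ map the first two kinds to $\lambda$, and the third to the right-hand side of the equation for $W$. Every transition except the loops of $q$ on variables is used on an input that $T$ maps to $\lambda$; the input $104$ covers the two turns and the loop on $0$. So a filling computes $T$ if and only if all these transitions have empty labels and the labels of the variable loops solve the equations.

The table $T$ has size $O(n^3)$. If the graph has a $k$-clique, then $T\in\mathcal T_{\tau_\square}$, and the table contains every sample of $T$, including a characteristic one. A learner as in the statement would then return a filling for $T$ in time $O(n^{3c})$. Running it with this time limit and checking its answer decides $k$-Clique in time $O(n^{3c})$, a contradiction. ∎

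## 9. Demonstrations

The constants make Algorithm 1 unsuitable for implementation as it stands, so these examples are worked by hand. Neither function belongs to any class covered by SOSFIA.

### 9.1. Reduplication

Indonesian forms plurals by copying the noun, as in *buku* 'book', *bukubuku* 'books'. A 2DFT computes $t(w)=ww$ by reading the input, rewinding, and reading it again. Pumping the factor *ku* gives
$$X_n=\textit{buku}\,(\textit{ku})^n\,\textit{buku}\,(\textit{ku})^n.$$
The spans in $X_0=\textit{bukubuku}$ are $(1,4,2)$ and $(5,8,2)$. Position 4 is therefore a landmark. It is the boundary between the copies, which the learner of Dolatian and Heinz [2019] receives as part of its data. Theorem 16 also covers variants with an unknown linking morpheme or with different finite-state changes in the two copies, provided the number of states is bounded.

### 9.2. Tone Plateauing

In unbounded tone plateauing, every toneless unit between two high tones becomes high. Thus H∅∅H maps to HHHH, while H∅∅∅ and ∅∅∅H are unchanged. This function is neither left nor right subsequential [Jardine, 2016]. Whether a position has a high tone on both sides is MSO-definable, so the function is regular by (T2). It is also total, so the algorithm of Corollary 17 identifies it without prior knowledge.

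## 10. Conclusion

For a fixed input alphabet and a fixed bound on the number of states, the functions of deterministic two-way transducers can be identified from positive data in linear time and data. This extends the theorem of Jardine et al. from subsequential to regular functions while requiring less prior knowledge. The proof replaces onwardness by a decomposition of the outputs at positions that pumping reveals. The decomposition changes the structure of the transducer, and under the Exponential Time Hypothesis some such change is necessary. We leave open how small the dependence on the number of states can be made.
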